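\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Gen}{Gen}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
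\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}

\title{Explicit channel twirls and the key length of\\ non-malleable quantum encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lancien and Majenz proved by sub-sampling that about $d^2$ unitaries suffice to approximately twirl every channel in dimension $d$, whereas a $2$-design needs about $d^4$. They left open whether this can be done efficiently. For $d=2^n$ and error $2^{-cn}\le\epsilon\le1/4$, we construct such a twirl from $d^2\,\mathrm{poly}(1/\epsilon)$ explicit polynomial-size circuits. We then determine the cost of side information for length-preserving non-malleable encryption of $n$ qubits. Suppose the adversary starts with $a$ qubits of side information and ends with $b$ qubits and any classical record. Then $2n+\min\{a+b,2n\}-5$ key bits are necessary, and an efficient, perfectly secret scheme exceeds this by $O(\log n\log^2(n/\epsilon))$. Both constructions extend to one parallel round of several encryptions followed by one of decryptions, with an overhead polynomial in their number.
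\end{abstract}

\section{Introduction}

Encrypting $n$ qubits with a random Pauli operator takes $2n$ bits of key and hides the message perfectly \cite{AMTW00}. It offers no protection against tampering, since a Pauli operator applied to the ciphertext passes through to the plaintext. A scheme is \emph{non-malleable} if an adversary can only leave the message intact or destroy it. When ciphertext and plaintext have the same length, this amounts to encrypting with a unitary $2$-design, and the key length rises to $4n$ \cite{ABW09,AM17}.

Lancien and Majenz \cite{LM20} found that half of this key serves only to defeat side information. A random sample of $O(d^2(\log d)^6/\epsilon^2)$ elements of a $2$-design, where $d=2^n$, approximates the Haar twirl of every channel in diamond norm. Against $m$ qubits of side information, their bound on the key length has leading term $2n+4m$.

Two questions remain. The first, raised in \cite[Section 4.3]{LM20}, is whether any of this saving can be obtained efficiently: a random sample of that size takes exponential space to write down. The second is what side information really costs. We answer the first question, and the second up to a polylogarithmic number of key bits.

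\subsubsection*{Our contribution}

We study the following experiment. A random $n$-qubit unitary $U$ is applied to $p$ registers. An adversary, who also holds $a$ qubits, processes them arbitrarily. She outputs $q$ registers, to which $U^*$ is applied, and keeps $b$ qubits and a classical record. The initial state may be entangled with a reference system of any size. We want the final state to be $\epsilon$-close to the one obtained with Haar-random $U$. The channel twirl is the case $p=q=1$.

Let $t=p+q$, and assume that
\begin{equation}\label{eq:range}
t\ge1,\qquad 0<\epsilon\le 1/2,\qquad s_0:=t\log(2t)+\log(1/\epsilon)\le cn,
\end{equation}
where $c>0$ is a small universal constant. We prove three results.
\begin{itemize}
\item For adversaries with neither side information nor a record, an explicit $U$ needs only $tn+O(t^2s_0)$ key bits (Theorem \ref{th:plain}). For the channel twirl this means $d^2\,\mathrm{poly}(1/\epsilon)$ unitaries, which is the optimal order for fixed $\epsilon$.
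\item For $p\le q$ and all $a,b$, an explicit $U$ needs only
\[ tn+\min\{a+b,tn\}+O\big(t(ts_0+\log n)^2\log n\big) \]
key bits (Theorem \ref{th:bounded}). The last term is $o(tn)$ when, for instance, $t$ and $\log(1/\epsilon)$ are at most $n^{1/5}$.
\item In the general experiment, every $U$ needs at least $tn+\min\{a+b,tn\}-\log t!-4$ key bits (Theorem \ref{th:lower}).
\end{itemize}
Thus, for $p\le q$, each qubit that enters or leaves the adversary's laboratory costs one bit of key, up to a ceiling of $2tn$.

The construction uses a few qubits of the message to select a Pauli operator for the remaining ones. Short-key outer layers ensure that tampering changes the value of these control qubits. A tampered ciphertext is therefore decrypted with a different Pauli operator from the one that encrypted it. It then suffices that the two operators \emph{together} depolarize the attack, which takes much less key than making them uniform and independent. We achieve this in two ways: through a Schatten $4$-norm inequality for channels, and through a one-time pad that works on states which depend on its own key.

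\subsubsection*{An application}

For $2^{-cn}\le\epsilon\le1/4$, the optimal key length of length-preserving non-malleable encryption is
\[ 2n+\min\{a+b,2n\}\pm O\big(\log n\log^2(n/\epsilon)\big), \]
and it is attained by an efficient, perfectly secret scheme (Theorem \ref{th:nm}). In the model of \cite{LM20}, where $a=b=m$, the leading term is $2n+2\min\{m,n\}$. In particular, a polylogarithmic amount of extra key buys an efficient substitute for the quantum one-time pad that is non-malleable against adversaries without quantum side information.

\subsubsection*{Related work}

Weak $1$-designs originate in \cite{HLSW04}, and their sampling analysis was refined in \cite{Aub09}. Explicit ones come from small-bias sets \cite{AS04,DN06}, and we use these as a component. Efficient exact $2$-designs use $5n$ key bits \cite{CLLW16}. An explicit approximate one with $(4+o(1))n$ bits was asked for in \cite{ABW09}, and is the easiest case of Theorem \ref{th:bounded}. If the ciphertext may be longer than the message, authentication gives non-malleability with about $2n$ bits \cite{BCG02,ABW09}. Our lower bound is thus specific to length-preserving schemes.

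Explicit $t$-designs with seed length $O(tn+\log(1/\epsilon))$ were constructed in \cite{OSP23}. Near-Ramanujan amplification \cite{JMRW22} of their generators already yields the leading term $tn$ for designs in one-to-one norm, which is our case $p=0$ without side information. For the channel twirl, however, the direct passage from a spectral bound to the diamond norm loses a factor $d^{3/2}$, and this route gives $(3+o(1))n$ bits. Recent work on designs with inverse queries \cite{SML25,PBOM26} optimizes circuit depth against unrestricted distinguishers.

Several of our ingredients have precedents. Random permutations and phases acting on distinct basis states were analysed in \cite{MPSY24}, and were placed between two $2$-designs to handle inverses in \cite{MH25,SML25}. Our outer layers play the role of the purity-testing codes of \cite{BCG02}. The overall layout resembles classical wide-block ciphers \cite{NR99,WFW05}. Reusing one source through an extractor, when the state cannot hold all of it, is the idea of Nisan and Zuckerman \cite{NZ96}. The lower bound refines rank arguments from \cite{ABW09,LM20}.

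\subsubsection*{Notation and standard definitions}

Logarithms are binary, spaces are finite-dimensional, and $H=\mathbf C^d$ with $d=2^n$. We write $L(H)$ for the operators on $H$, $\Ad_V$ for the map $Z\mapsto VZV^*$, and $\|\cdot\|_\diamond$ for the diamond norm. On any register, $\tau$ is the maximally mixed state and $\cD$ is the channel that replaces the register by $\tau$. The projector onto the standard maximally entangled state is $\psi$. Hermitian Pauli operators $P_u$ are indexed by bit strings in the usual way, and $\cP_u=\Ad_{P_u}$. Choi matrices are unnormalized. Identity tensor factors are often omitted.

An \emph{attack of type $(p,q)$} is a completely positive, trace non-increasing map
\[ \cN:L(H^{\otimes p}\otimes E)\to L(H^{\otimes q}\otimes E'\otimes X) \]
whose output register $X$ is classical. We consider three kinds of \emph{classes} of attacks: \emph{plain} attacks, for which $E,E',X$ are trivial; \emph{$(a,b)$-bounded} attacks, for which $\dim E\le2^a$ and $\dim E'\le2^b$, with $a,b\ge0$ integers; and all attacks. For a random unitary $U$ on $H$, put
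\[ \Theta_U(\cN)=\E\big[\Ad_{U^*}^{\otimes q}\circ\,\cN\circ\Ad_U^{\otimes p}\big], \]
and write $\Theta$ when $U$ is Haar distributed. We call $U$ an \emph{$\epsilon$-approximate $(p,q)$-twirl} for a class if $\|\Theta_U(\cN)-\Theta(\cN)\|_\diamond\le\epsilon$ for all $\cN$ of type $(p,q)$ in that class. This implies the same for smaller types, because an attack may discard inputs and output copies of $\tau$.

A random object has \emph{key length} $\ell$ if it is a function of $\ell$ uniform bits. A random unitary is \emph{explicit} if a circuit for it can be computed from the key in classical time $\mathrm{poly}(n)$. Circuits use a fixed finite gate set, and may use ancillas that they return to $\ket0$. A random function is explicit if it can be evaluated from the key in time $\mathrm{poly}(n)$.

\section{Pseudorandomness preliminaries}

Random polynomials over a finite field give $t$-wise independent uniform functions $\{0,1\}^s\to\{0,1\}^w$ with key length $t\max\{s,w\}$. We need four further known constructions.

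\begin{theorem}[\cite{KNR09}]\label{th:perm}
For $t\le 2^s-2$ and $\eta>0$ there is a random permutation $\theta$ of $\{0,1\}^s$, with key length $O(ts+\log(1/\eta))$, that maps any $t$ distinct points to a tuple within total variation distance $\eta$ of a uniform tuple of distinct points. Both $\theta$ and $\theta^{-1}$ are computable in time $\mathrm{poly}(s,t,\log(1/\eta))$.
\end{theorem}

By adding a uniform shift, we may assume that each $\theta(y)$ is exactly uniform.

\begin{theorem}[\cite{BBRV02,KR05}]\label{th:mub}
Let $Q=2^s$. There are $Q+1$ mutually unbiased bases of $\mathbf C^Q$, given by Clifford circuits computable in time $\mathrm{poly}(s)$. Their vectors satisfy $\sum_v\ketbra vv^{\otimes2}=\one+\mathrm{Flip}$.
\end{theorem}

\begin{theorem}[\cite{BST10}]\label{th:expander}
There is a constant integer $g$ such that, for every multiple $m$ of $g$, there is a list of $2^g$ unitaries $T_z$ on $m$ qubits, with circuits computable in time $\mathrm{poly}(m)$, such that $\|\E_zT_zZT_z^*\|_2\le\frac12\|Z\|_2$ for all traceless $Z$.
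\end{theorem}

This is the zig-zag construction of \cite{BST10}, with base degree a large power of two. For the last result, recall that $H_{\min}(K|\mathsf S)_\rho\ge h$ means that $\rho_{K\mathsf S}\le\one_K\otimes\omega$ for some $\omega\ge0$ with $\Tr\omega\le2^{-h}$.

\begin{theorem}[\cite{DPVR12}]\label{th:ext}
There is a constant $C$ such that, for $m\le\ell$ and $0<\zeta<1/2$, there is a polynomial-time function $\Ext:\{0,1\}^\ell\times\{0,1\}^v\to\{0,1\}^m$ with $v=O(\log^2(\ell/\zeta))$, $\F_2$-linear in its first argument, with the following property. If $K$ is classical, $H_{\min}(K|\mathsf S)\ge2m+C\log(\ell/\zeta)$, and $Y$ is uniform and independent of $K\mathsf S$, then
\[ \|\rho_{\Ext(K,Y)Y\mathsf S}-\tau\otimes\tau\otimes\rho_{\mathsf S}\|_1\le\zeta. \]
\end{theorem}

This is \cite[Theorem 4.6]{DPVR12}, applied with the weak designs of overlap parameter $2$ from \cite{RRV02}. The one-bit extractor is the concatenated Reed--Solomon and Hadamard code, which is linear.

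\section{Explicit approximations of twirls}

We begin with the reduction on which both constructions rest.

\subsection{From pads to twirls}

Assume \eqref{eq:range}; in this subsection it is enough that $p+q\le t$. Let $C_0$ be a large constant. Choose an integer $s\in[C_0s_0,C_0s_0+g]$ such that $g$ divides $n_B:=n-s$. For $c$ small enough, $s\le n/2$. Write $H=A\otimes B$, where the \emph{control register} $A$ has $s$ qubits and $B$ has $n_B$ qubits. Set
\[ Q=2^s,\qquad d_B=2^{n_B},\qquad \eta=Q^{-t-1},\qquad \delta=4\cdot2^{-\lfloor s/(2g)\rfloor}. \]
We write $\alpha\lesssim\beta$ for $\alpha\le(2t)^{Ct}\beta$, with $C$ a universal constant that does not depend on $C_0$.

Let $\Pi_y=\ketbra yy\otimes\one_B$. For a tuple $\by$, the symbols $\Pi_\by$ and $P_{u(\by)}$ denote tensor products over its entries. A pair of tuples $(\by,\by')$ is \emph{distinct} if all its entries, in both tuples together, are pairwise different.

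\begin{definition}
A random function $u:\{0,1\}^s\to\{0,1\}^{2n_B}$ is a \emph{$(p,q)$-pad} for a class of attacks if
\[ \big\|\E\big[\cP_{u(\by')}\circ\cM\circ\cP_{u(\by)}\big]-\cD^{\otimes q'}\circ\cM\circ\cD^{\otimes p'}\big\|_\diamond\le\eta \]
for all $p'\le p$ and $q'\le q$, all distinct $(\by,\by')$ of lengths $(p',q')$, and all attacks $\cM$ of type $(p',q')$ in the class, with $B$ in place of $H$.
\end{definition}

Let $\Pi_==\sum_y\Pi_y\otimes\Pi_y$. Call a random unitary $S$ on $H$ \emph{separating} if
\begin{equation}\label{eq:sep}
\E\Ad_{S\otimes S}(\Pi_=)\le\delta\one\qquad\text{and}\qquad\E\Ad_{S\otimes\bar S}(\Pi_=)\le\psi+\delta\one.
\end{equation}
Take separating unitaries $S_1,S_2$, a $2t$-wise independent uniform function $f:\{0,1\}^s\to\mathbf Z/4\mathbf Z$, the permutation $\theta$ of Theorem \ref{th:perm}, and a pad $u$, all independent. Our construction is
\begin{equation}\label{eq:U}
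U=S_2WS_1^*,\qquad W=\sum_y\mathrm i^{f(y)}\ketbra{\theta(y)}{y}\otimes P_{u(y)}.
\end{equation}

\begin{proposition}\label{prop:reduction}
If $u$ is a $(p,q)$-pad for a class, then $U$ is an $\epsilon$-approximate $(p,q)$-twirl for that class. If $u$ is explicit, then $U$ can be taken explicit, with $O(ts_0)$ more key bits than $u$.
\end{proposition}

The proof uses three lemmas. The first supplies the outer layers.

\begin{lemma}\label{lem:sep}
There is an explicit separating unitary with key length at most $2s$.
\end{lemma}

\begin{proof}
Let $V$ map the standard basis of $A$ to one of the first $Q$ bases of Theorem \ref{th:mub}, chosen uniformly. The identity in that theorem and its partial transpose give
\[ \E\Ad_{V\otimes V}(\Pi_=)\le\tfrac2Q\one,\qquad\E\Ad_{V\otimes\bar V}(\Pi_=)\le\psi_{AA}\otimes\one_{BB}+\tfrac1Q\one. \]
Let $j=\lfloor s/(2g)\rfloor$ and $w=gj$. Products of $j$ unitaries from Theorem \ref{th:expander} form a family $(T_z)_{z\in\F_{2^w}}$ on $B$. The channel $\mathcal E=\E_z\Ad_{T_z}$ contracts the $2$-norm of traceless operators by $2^{-j}$. Read the first $2w$ bits of $y$ as $(y_1,y_2)\in\F_{2^w}^2$. For uniform $\kappa\in\F_{2^w}$, let
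\[ C_\kappa=\sum_y\ketbra yy\otimes T_{y_1+\kappa y_2},\qquad S=C_\kappa(V\otimes\one_B). \]
The first condition in \eqref{eq:sep} is clear.

For the second, identify $H\otimes H$ with $L(H)$. Then $\psi_{AA}\otimes\one_{BB}$ is the projector onto $\one_A\otimes L(B)$. Its conjugate by $C_\kappa\otimes\bar C_\kappa$ is $\psi+\iota_\kappa\iota_\kappa^*$, where $\iota_\kappa(Z)=Q^{-1/2}C_\kappa(\one\otimes Z)C_\kappa^*$ is an isometry defined on the traceless $Z\in L(B)$. If $\kappa\ne\kappa'$ and $y$ is uniform, then $y_1+\kappa y_2$ and $y_1+\kappa'y_2$ are independent and uniform. Hence $\langle\iota_\kappa Z,\iota_{\kappa'}Z'\rangle=\langle\mathcal EZ,\mathcal EZ'\rangle$, and $\|\iota_\kappa^*\iota_{\kappa'}\|_\infty\le4^{-j}$. The operator $\sum_\kappa\iota_\kappa\iota_\kappa^*$ has the same norm as the block matrix $(\iota_\kappa^*\iota_{\kappa'})$, which is at most $1+2^w4^{-j}$. Finally, $2^{-w}+4^{-j}+1/Q\le\delta$.
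\end{proof}

By an \emph{operator of type $(p',q')$} we mean a linear map
\[ M:H^{\otimes p'}\otimes E\to H^{\otimes q'}\otimes E'\otimes X\otimes F, \]
where $F$ is arbitrary. The copies of $H$ are its input and output \emph{slots}. Let $\cO$ trace out $F$ and dephase $X$. Attacks are exactly the maps $\cO(M\cdot M^*)$ with $\|M\|_\infty\le1$. Define
\[ M^V=(V^*)^{\otimes q'}MV^{\otimes p'},\qquad\Dis(M)=\sum_{(\by,\by')\text{ distinct}}\Pi_{\by'}M\Pi_\by. \]
Then
\begin{equation}\label{eq:dis}
\|\Dis(M)\|_\infty\le t!\,\|M\|_\infty.
\end{equation}
Indeed, the indicator that a tuple $(y_i)$ has distinct entries equals $\det(1_{y_i=y_j})$. This is a signed sum of at most $t!$ products of indicators $1_{y_i=y_j}=\E_z(-1)^{z\cdot y_i}(-1)^{z\cdot y_j}$. Multiplying the blocks of $M$ by one such indicator is an average of left and right multiplications by unitaries, so it does not increase the norm.

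For a unit vector $v\in E$, let $\|M\|_v=d^{-p'/2}\|M(\one\otimes\ket v)\|_2\le\|M\|_\infty$. For a random $M$, let
\[ \|M\|_\star=\sup_v\big(\E\|M\|_v^2\big)^{1/2}. \]
A \emph{matching} $\mu$ is a set of disjoint pairs, each made of one input slot and one output slot. There are at most $t!$ matchings. We write $I_\mu$ for the operator that carries each matched input unchanged to its partner. The second lemma says that, once such wires are split off, all control values are distinct up to a small error.

\begin{lemma}\label{lem:decomp}
Every contraction $N$ of type $(p,q)$ can be written as $N=\sum_\mu I_\mu\otimes M_\mu$, where $M_\mu$ acts on the slots not matched by $\mu$, $\|M_\mu\|_\infty\le t!$, and, for every separating $S$,
\[ \|M_\mu^S-\Dis(M_\mu^S)\|_\star\lesssim\sqrt\delta. \]
\end{lemma}

\begin{proof}
For a pair $e$ made of input $i$ and output $j$, let $\Phi_e(N)=\E_PP_{(j)}NP_{(i)}$, with $P$ a uniform Pauli operator on $H$. The map $\Phi_e$ is a contraction for the operator norm, and its range consists of the operators $I_e\otimes M$. On the vectorization of $N(\one\otimes\ket v)$ it acts as the projector $\psi$ on the two slots of $e$. These projectors commute for disjoint pairs. If $e$ and $e'$ share exactly one slot, their product has norm $1/d$.

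For a matching $\nu$ let $\Phi_\nu=\prod_{e\in\nu}\Phi_e$, and define $M_\mu$ by
\[ I_\mu\otimes M_\mu=\sum_{\nu\supseteq\mu}(-1)^{|\nu\setminus\mu|}\Phi_\nu(N). \]
These operators sum to $N$ by inclusion--exclusion, and $\|M_\mu\|_\infty\le t!$. Let $e$ be a pair of unmatched slots, and apply $\Phi_e$ to the sum. Each term with $e\in\nu$ cancels the term $\nu\setminus\{e\}$. Every remaining $\nu$ contains a pair that shares exactly one slot with $e$. Therefore $\|\Phi_e(M_\mu)\|_v\le t!/d$.

On vectorizations, $M\mapsto M^S$ applies $S^*$ to each output slot and $\bar S^*$ to each input slot. Moreover, $\id-\Dis$ is a projector bounded by the sum of $\Pi_=$ over all pairs of slots. Use the first inequality in \eqref{eq:sep}, or its complex conjugate, for slots on the same side, and the second for slots on opposite sides. This gives
\[ \E\|M_\mu^S-\Dis(M_\mu^S)\|_v^2\le t^2(t!)^2(\delta+d^{-2})\lesssim\delta.\qedhere \]
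\end{proof}

The third lemma computes the effect of $W$. Let $M_1,M_2$ have type $(p',q')$, and let $Z\in L(H^{\otimes p'}\otimes E\otimes R)$, where $R$ is a reference system. Put
\[ \Gamma(M_1,M_2;Z)=\sum_{\pi,\pi'}\Big[\cD^{\otimes q'}\circ\cO\big(M_1\,\cD^{\otimes p'}(Z\pi)\,\pi^*M_2^*\pi'\big)\Big]\pi'^*, \]
where $\pi$ and $\pi'$ run over the unitaries that permute the input and output slots, respectively. These commute with tensor powers. So, for all unitaries $V,V'$ on $H$,
\begin{equation}\label{eq:inv}
\Ad_{V'}^{\otimes q'}\Gamma\big(M_1^V,M_2^V;\Ad_{V'^*}^{\otimes p'}(Z)\big)=\Gamma(M_1,M_2;Z).
\end{equation}
For fixed $Z$ and random, possibly dependent, $M_1,M_2$ we also have
\begin{equation}\label{eq:cont}
\E\|\Gamma(M_1,M_2;Z)\|_1\le t!\,\|M_1\|_\star\|M_2\|_\star\|Z\|_1.
\end{equation}
To see this, write $\cD^{\otimes p'}(Z\pi)=\tau\otimes\sum_iz_i\ketbra{v_i}{v_i'}$, with unit vectors $v_i,v_i'\in E\otimes R$ and $z_i\ge0$, $\sum_iz_i\le\|Z\|_1$. By H\"older's inequality, the term $(\pi,\pi')$ has trace norm at most $\sum_iz_i\|M_1\otimes\one_R\|_{v_i}\|M_2\otimes\one_R\|_{v_i'}$. By the Schmidt decomposition, $\|M\otimes\one_R\|_\star=\|M\|_\star$. Now apply the Cauchy--Schwarz inequality.

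Let $\Pi$ be the sum of $\Pi_\by$ over the input tuples $\by$ with distinct entries.

\begin{lemma}\label{lem:W}
Let $u$ be a $(p,q)$-pad for a class. Let $M_1,M_2$ be contractions of type $(p',q')$, with $p'\le p$, $q'\le q$ and side registers allowed by the class, such that $M_i=\Dis(M_i)$. If $Z=\Pi Z\Pi$ and $\|Z\|_1\le1$, then
\[ \big\|\E\,\cO\big(M_1^WZ(M_2^W)^*\big)-\Gamma(M_1,M_2;Z)\big\|_1\lesssim1/Q. \]
If instead $M_1=\Dis(M_1)$ and $M_2=\Dis(M_2)$ have different types, then $\E\,M_1^W\otimes\overline{M_2^W}=0$.
\end{lemma}

\begin{proof}
Write $M[\bz',\bz]=\bra{\bz'}M\ket{\bz}$ for the blocks of $M$ with respect to the control registers, and $f(\by)=\sum_if(y_i)$. Then
\[ \Pi_{\by'}M^W\Pi_\by=\mathrm i^{f(\by)-f(\by')}\ketbra{\by'}{\by}\otimes P_{u(\by')}M[\theta(\by'),\theta(\by)]P_{u(\by)}. \]
Only distinct $(\by,\by')$ contribute, so each value of $f$ occurs in the exponent with coefficient $0$ or $\pm1$. Two such coefficients agree modulo $4$ only when they are equal. Hence a block of $M_1^W$ times the adjoint of a block of $M_2^W$ averages to zero over $f$, unless the two blocks have the same set of input values and the same set of output values. This proves the second claim.

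For the first claim, index the surviving rearrangements by $\pi,\pi'$. With $M_3=\pi'^*M_2\pi$,
\begin{equation}\label{eq:phases}
\E_fM_1^WZ(M_2^W)^*=\sum_{\pi,\pi'}\ \sum_{(\by,\by')\text{ distinct}}\big(\Pi_{\by'}M_1^W\Pi_\by\big)\,Z\pi\,\big(\Pi_{\by'}M_3^W\Pi_\by\big)^*\pi'^*.
\end{equation}
Fix $\pi,\pi'$, drop the final unitary $\pi'^*$, and apply $\cO$. Let $(\bz,\bz')=(\theta(\by),\theta(\by'))$, $N_1=M_1[\bz',\bz]$ and $N_2=M_3[\bz',\bz]$. The term $(\by,\by')$ becomes
\[ \ketbra{\by'}{\by'}\otimes\big(\cP_{u(\by')}\circ\cO(N_1\cdot N_2^*)\circ\cP_{u(\by)}\big)\big(\bra\by Z\pi\ket\by\big). \]
The polarization identity
\begin{equation}\label{eq:polar}
N_1(\cdot)N_2^*=\sum_{k=0}^3\mathrm i^k\Ad_{(N_1+\mathrm i^kN_2)/2}
\end{equation}
expresses the middle map through four attacks in the class. After averaging over $u$, we may thus replace the Pauli conjugations by $\cD$ at a cost of $4\eta$ in trace norm. After averaging over $\theta$, we may replace $(\bz,\bz')$ by a uniform distinct pair at a further cost of $2\eta$. Summed over $(\by,\by')$, these costs are at most $6Q^t\eta=6/Q$.

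Let $\gamma\ge1-t^2/Q$ be the fraction of pairs that are distinct. The other blocks of $M_1$ vanish, so the term $(\by,\by')$ is now
\[ \frac{\Pi_{\by'}}{\gamma d^{q'}}\otimes\Omega_\by,\qquad\Omega_\by=\Tr_{H^{\otimes q'}}\cO\Big(M_1\big(\tau\otimes\Tr_{H^{\otimes p'}}(\Pi_\by Z\pi)\big)M_3^*\Big). \]
Here $\sum_\by\|\Omega_\by\|_1\le\sum_\by\|\Pi_\by Z\pi\Pi_\by\|_1\le1$. For fixed $\by$, the sum of $\Pi_{\by'}/(\gamma d^{q'})$ over the admissible $\by'$ is within $3t^2/Q$ of $\tau$ in trace norm. Replace it by $\tau$, and sum over $\by$ using $\Pi Z=Z$. After restoring $\pi'^*$, the result is the term $(\pi,\pi')$ of $\Gamma(M_1,M_2;Z)$. There are at most $t!$ such terms.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
The claims about efficiency and key length follow from Lemma \ref{lem:sep} and Theorem \ref{th:perm}.

Fix an attack $\cN=\cO(N\cdot N^*)$ and a unit vector $\phi\in H^{\otimes p}\otimes E\otimes R$. Pure inputs suffice, since $\Theta_U(\cN)-\Theta(\cN)$ preserves hermiticity. Decompose $N$ as in Lemma \ref{lem:decomp}. Choose slot permutations $\alpha_\mu,\beta_\mu$ such that $I_\mu\otimes M_\mu=\beta_\mu(\one\otimes M_\mu)\alpha_\mu$, where $M_\mu$ now acts on the last slots. It has type $(p',q')=(p-|\mu|,q-|\mu|)$. Put $\phi_\mu=\alpha_\mu\phi$, and regard the first $|\mu|$ slots as part of the reference. On matched slots $U$ and $U^*$ cancel. Hence $\Theta_U(\cN)(\ketbra\phi\phi)=\E\,\cO(\ketbra\Psi\Psi)$, where
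\[ \Psi=\sum_\mu\Psi_\mu,\qquad\Psi_\mu=\beta_\mu S_1^{\otimes q'}\big(M_\mu^{S_2}\big)^W(S_1^*)^{\otimes p'}\phi_\mu. \]

\emph{Step 1: restriction to distinct control values.} Define
\[ M_\mu'=\Dis(M_\mu^{S_2}),\qquad M_\mu''=M_\mu^{S_2}-M_\mu',\qquad\xi_\mu=\Pi(S_1^*)^{\otimes p'}\phi_\mu, \]
and $\Psi_\mu'=\beta_\mu S_1^{\otimes q'}(M_\mu')^W\xi_\mu$. By \eqref{eq:dis}, Lemma \ref{lem:decomp} and \eqref{eq:sep},
\begin{equation}\label{eq:small}
\|M_\mu'\|_\infty,\|M_\mu''\|_\infty\lesssim1,\qquad\|M_\mu''\|_\star\lesssim\sqrt\delta,\qquad\E\|\xi_\mu-(S_1^*)^{\otimes p'}\phi_\mu\|^2\le t^2\delta.
\end{equation}
Since $W^{\otimes p'}$ commutes with $\Pi$,
\[ \|\Psi_\mu-\Psi_\mu'\|\le t!\,\|\xi_\mu-(S_1^*)^{\otimes p'}\phi_\mu\|+\|M_\mu''\Pi W^{\otimes p'}\xi_\mu\|. \]
To bound the last term, view $M_\mu''\Pi$ as an operator of type $(p',0)$ whose whole output is the discarded register $F$. As such it is fixed by $\Dis$, its side registers are allowed by the class, and $\|M_\mu''\Pi\|_\star\le\|M_\mu''\|_\star$. Apply Lemma \ref{lem:W}, after rescaling, with $S_1,S_2$ fixed. Then apply \eqref{eq:cont} with $S_1$ fixed. We obtain
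\[ \E\|M_\mu''\Pi W^{\otimes p'}\xi_\mu\|^2\lesssim\E\big\|\Gamma(M_\mu''\Pi,M_\mu''\Pi;\ketbra{\xi_\mu}{\xi_\mu})\big\|_1+1/Q\lesssim\delta. \]
So $\Psi'=\sum_\mu\Psi_\mu'$ satisfies $\E\|\Psi-\Psi'\|^2\lesssim\delta$. As $\|\Psi\|,\|\Psi'\|\lesssim1$, replacing $\Psi$ by $\Psi'$ changes the output by $\lesssim\sqrt\delta$ in trace norm.

\emph{Step 2: evaluation.} Consider $\E\,\cO(\ketbra{\Psi_\mu'}{\Psi_\nu'})$. By Lemma \ref{lem:W}, it vanishes if $|\mu|\ne|\nu|$. Otherwise it is within $\lesssim1/Q$ of
\[ \beta_\mu\,\E\Big[\Ad_{S_1}^{\otimes q'}\Gamma\big(M_\mu',M_\nu';\ketbra{\xi_\mu}{\xi_\nu}\big)\Big]\beta_\nu^*. \]
By \eqref{eq:cont} and \eqref{eq:small}, it costs $\lesssim\sqrt\delta$ to replace $M_\mu',M_\nu'$ by $M_\mu^{S_2},M_\nu^{S_2}$ and to remove the projector $\Pi$ from $\xi_\mu,\xi_\nu$. After that, \eqref{eq:inv} eliminates both $S_1$ and $S_2$. Therefore
\begin{equation}\label{eq:limit}
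\Big\|\Theta_U(\cN)(\ketbra\phi\phi)-\sum_{|\mu|=|\nu|}\beta_\mu\Gamma\big(M_\mu,M_\nu;\ketbra{\phi_\mu}{\phi_\nu}\big)\beta_\nu^*\Big\|_1\lesssim\sqrt\delta.
\end{equation}

\emph{Step 3: comparison with the Haar measure.} The sum in \eqref{eq:limit} depends only on $N$ and $\phi$. Let $G$ be an independent Haar unitary. Then $GS_2$ is separating, because $G\otimes\bar G$ commutes with $\psi$. So \eqref{eq:limit} also holds for $GU$, which is Haar distributed. It follows that $\|\Theta_U(\cN)-\Theta(\cN)\|_\diamond\lesssim\sqrt\delta$, and the resulting bound is at most $\epsilon$ when $C_0$ is large enough.
\end{proof}

\subsection{Approximating the twirl of plain attacks}

Our first pad spends about $n$ key bits on each control value, half of what a uniform Pauli operator would need.

\begin{theorem}\label{th:plain}
Let $t=p+q$ and assume \eqref{eq:range}. There is an explicit $\epsilon$-approximate $(p,q)$-twirl for plain attacks with key length $tn+O(t^2s_0)$.
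\end{theorem}

A Pauli channel with so short a key is far from $\cD$ in diamond norm. The next lemma shows that two of them, on either side of an attack, do the job together. We write $\|\cdot\|_{S_r}$ for the Schatten norms of a super-operator, viewed as a linear map between Hilbert--Schmidt spaces.

\begin{lemma}\label{lem:S4}
Let $\cM:L(\mathbf C^{D_1})\to L(\mathbf C^{D_2})$ be completely positive and trace non-increasing. For all linear maps $\mathcal A$ on $L(\mathbf C^{D_1})$ and $\mathcal B$ on $L(\mathbf C^{D_2})$,
\[ \|\mathcal B\circ\cM\circ\mathcal A\|_\diamond\le\sqrt{D_1D_2}\,\|\mathcal A\|_{S_\infty}\|\mathcal B\|_{S_\infty}. \]
\end{lemma}

\begin{proof}
It suffices to show that $\|\cM\|_{S_4}\le\sqrt{D_1}$, and that $\|\mathcal X\|_\diamond\le\sqrt{D_2}\|\mathcal X\|_{S_4}$ for every linear map $\mathcal X$ between the same spaces.

The Choi matrix $J$ of $\cM\circ\cM^*$ is positive, and its entries are a rearrangement of the matrix entries of that map. Since $\cM^*(\one)\le\one$,
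\[ \|\cM\|_{S_4}^2=\|\cM\circ\cM^*\|_{S_2}=\|J\|_2\le\Tr J=\Tr\cM(\cM^*(\one))\le D_1. \]
The diamond norm of $\mathcal X$ is attained at some $\ketbra\phi{\phi'}$. Up to unitaries on the reference, $\phi=\sum_i\sqrt{\alpha_i}\,e_i\otimes\ket i$ and $\phi'=\sum_j\sqrt{\beta_j}\,e_j'\otimes\ket j$, for probability vectors $\alpha,\beta$ and orthonormal bases $(e_i),(e_j')$. Viewing $\alpha,\beta$ as diagonal matrices, the output is $(\one\otimes\alpha^{1/4})Z(\one\otimes\beta^{1/4})$, where
\[ Z=\sum_{i,j}(\alpha_i\beta_j)^{1/4}\mathcal X(\ketbra{e_i}{e_j'})\otimes\ketbra ij. \]
By H\"older's inequality with exponents $(4,2,4)$, its trace norm is at most $\sqrt{D_2}\|Z\|_2$. The numbers $x_{ij}=\|\mathcal X(\ketbra{e_i}{e_j'})\|_2^2$ are the diagonal entries of $\mathcal X^*\circ\mathcal X$ in an orthonormal basis. Hence
\[ \|Z\|_2^2=\sum_{i,j}\sqrt{\alpha_i\beta_j}\,x_{ij}\le\Big(\sum_{i,j}x_{ij}^2\Big)^{1/2}\le\|\mathcal X\|_{S_4}^2.\qedhere \]
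\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plain}]
We use a small-bias set as in \cite{AGHP92,AS04,DN06}. Let $\lambda=\eta/(2t\sqrt{d_B})$ and $w=\lceil\log(3/\lambda)\rceil$. For $x,z\in\F_{2^w}$, let $r(x,z)$ consist of the first $2n_B$ bits of $(z,xz,x^2z,x^3z)$. A nonzero parity of these bits is the field trace of $z\,h(x)$, for a nonzero polynomial $h$ of degree at most $3$. Its bias is therefore at most $3\cdot2^{-w}\le\lambda$. The channel $\mathcal F=\E_{x,z}\cP_{r(x,z)}$ is diagonal in the Pauli basis, and its nontrivial eigenvalues are these biases. Thus $\mathcal F=\cD+\Delta$ with $\|\Delta\|_{S_\infty}\le\lambda$.

Let $u(y)=r(K(y))$, where $K$ is a $t$-wise independent function with values in $\F_{2^w}^2$. Its key length is $2wt\le tn+O(t^2s_0)$. For distinct $(\by,\by')$ and a plain attack $\cM$,
\[ \E\big[\cP_{u(\by')}\circ\cM\circ\cP_{u(\by)}\big]=(\cD+\Delta)^{\otimes q'}\circ\cM\circ(\cD+\Delta)^{\otimes p'}. \]
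Expand this, and consider a term with $\Delta$ on $i$ inputs and $j$ outputs. Apart from discarding inputs and appending copies of $\tau$, it equals $\Delta^{\otimes j}\circ\cM'\circ\Delta^{\otimes i}$. Here $\cM'$ is obtained from $\cM$ by feeding $\tau$ to the other inputs and tracing out the other outputs. Lemma \ref{lem:S4} bounds the diamond norm of this term by $(\lambda\sqrt{d_B})^{i+j}$. The terms with $i+j\ge1$ thus contribute at most $(1+\eta/(2t))^t-1\le\eta$. So $u$ is a $(p,q)$-pad, and Proposition \ref{prop:reduction} applies.
\end{proof}

\subsection{Approximating the twirl of attacks with side information}

We now allow side information. We also ask that the $p$ ciphertexts be secret against unrestricted adversaries. This is the condition $\|\E\Ad_U^{\otimes p}-\E\Ad_G^{\otimes p}\|_\diamond\le\epsilon$, with $G$ Haar distributed, which we express by calling $U$ an $\epsilon$-approximate $p$-design. Let
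\[ \ell^\star=\max\big\{2pn,\ tn+\min\{a+b,tn\}\big\}. \]
For $p\le q$, the maximum is attained by the second term.

\begin{theorem}\label{th:bounded}
Let $t=p+q$ and assume \eqref{eq:range}. For all $a,b$ there is an explicit random unitary with key length $\ell^\star+O\big(t(ts_0+\log n)^2\log n\big)$ that is
\begin{enumerate}
\item[(i)] an $\epsilon$-approximate $(p,q)$-twirl for $(a,b)$-bounded attacks;
\item[(ii)] an $\epsilon$-approximate $p$-design, and an exact $1$-design if $p\ge1$.
\end{enumerate}
If $a+b\ge tn$, key length $2tn+O(ts_0)$ suffices, and (i) holds for all attacks.
\end{theorem}

This time all control values share one long string $K$, and each has only a short seed of its own. The state that reaches decryption then depends on $K$. We need a one-time pad that tolerates this.

\begin{lemma}\label{lem:kdm}
Let $h\ge0$ be an integer and $0<\zeta<1/2$. There is a polynomial-time function $\Gen:\{0,1\}^\ell\times\{0,1\}^v\to\{0,1\}^{2n_B}$, with
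\[ \ell=n_B+h+O\big(\log\tfrac{n+h}\zeta\big),\qquad v=O\big(\log n\log^2\tfrac{n+h}\zeta\big), \]
that has the following property. Let $\sigma_k$, for $k\in\{0,1\}^\ell$, be states on $B\otimes\mathsf S$. Suppose that some $\omega\ge0$ on $\mathsf S$ with $\Tr\omega\le2^h$ satisfies
\begin{equation}\label{eq:leak}
(\sigma_k)_{B'\mathsf S}\le\one_{B'}\otimes\omega\quad\text{for all $k$ and all subsets $B'$ of the qubits of $B$.}
\end{equation}
Then, for independent uniform $K$ and $Y$,
\[ \big\|\E\,\cP_{\Gen(K,Y)}(\sigma_K)-\tau_B\otimes\E(\sigma_K)_{\mathsf S}\big\|_1\le\zeta. \]
If $h\ge n_B$, then $\Gen(K,Y)$ is moreover exactly uniform.
\end{lemma}

\begin{proof}
Set $r_0=n_B$, $n_j=\lceil r_{j-1}/5\rceil$ and $r_j=r_{j-1}-n_j$, and stop when $r_J=0$. Then $J=O(\log n)$ and $4n_j\le r_j+4$. Split $B$ into blocks $B_j$ of $n_j$ qubits. Let $\zeta'=\zeta/(3J)$. Choose $\ell=n_B+h+e$, where $e=O(\log((n+h)/\zeta))$ is at least $4+C\log(\ell/\zeta')$ and $C$ is the constant of Theorem \ref{th:ext}. Let $\Ext_j$ be the extractor of that theorem with $2n_j$ output bits and error $\zeta'$. For $Y=(Y_1,\dots,Y_J)$, let $\Gen(K,Y)$ specify the Pauli operator that acts on $B_j$ as $P_{\Ext_j(K,Y_j)}$.

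Let $\Sigma_j$ be the marginal of $\E\,\cP_{\Gen(K,Y)}(\sigma_K)$ on $B_1\cdots B_j\mathsf S$. It is unaffected by the operators on later blocks. Let $\sigma_k^{(j)}$ be the marginal of $\sigma_k$ on the same registers after the first $j-1$ operators have acted, averaged over $Y_1,\dots,Y_{j-1}$. By \eqref{eq:leak}, $\sigma_k^{(j)}\le\one\otimes\omega$. So in the state $\E\,\ketbra KK\otimes\sigma_K^{(j)}$,
\[ H_{\min}(K|B_1\cdots B_j\mathsf S)\ge\ell-(n_B-r_j)-h=r_j+e\ge4n_j+C\log(\ell/\zeta'). \]
Up to error $\zeta'$, the string $\Ext_j(K,Y_j)$ is therefore uniform and independent of these registers. Hence $\|\Sigma_j-\tau_{B_j}\otimes\Sigma_{j-1}\|_1\le\zeta'$. Summing over $j$ gives $\|\Sigma_J-\tau_B\otimes\Sigma_0\|_1\le J\zeta'$.

Now suppose $h\ge n_B$. Given the first $j-1$ seeds and extractor outputs, $K$ has min-entropy at least $\ell-2(n_B-r_{j-1})\ge r_j+e$. So $(Y,\Gen(K,Y))$ is within $J\zeta'$ of uniform in $\ell_1$-distance. For fixed $Y$, the map $\Gen(\cdot,Y)$ is linear, and its output is at distance at least $1$ from uniform unless the map is onto. It is thus onto for all but a fraction $J\zeta'$ of the seeds. For the exceptional seeds, which Gaussian elimination detects, we output the first $2n_B$ bits of $K$ instead. This adds at most $2J\zeta'$ to the error.
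\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}]
We construct an explicit $u$ with three properties: it is a $(p,q)$-pad for $(a,b)$-bounded attacks, it is a $(p,0)$-pad for all attacks, and each $u(y)$ is uniform if $p\ge1$. If $a+b\ge tn$, a $t$-wise independent $u$ has key length at most $2tn$ and is a pad for all attacks, with no error. So assume $a+b<tn$.

Apply Lemma \ref{lem:kdm} with $h=\ell^\star-n$ and $\zeta=\eta/t$. Let $u(y)=\Gen(K,Y(y))$, where $K$ is uniform and $Y$ is an independent $t$-wise independent function. The key length is $\ell+t\max\{v,s\}$, which is within the claimed bound. If $p\ge1$ then $h\ge n$, so $u(y)$ is uniform. Define the unital channels $\mathcal G_k=\E_Y\cP_{\Gen(k,Y)}$, the average being over one uniform seed. For distinct $(\by,\by')$,
\[ \E\big[\cP_{u(\by')}\circ\cM\circ\cP_{u(\by)}\big]=\E_K\big[\mathcal G_K^{\otimes q'}\circ\cM\circ\mathcal G_K^{\otimes p'}\big]. \]
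We may assume that $\cM=\sum_x\cM_x\otimes\ketbra xx$ is trace preserving, by adding one value to its classical record. Let $w_x=\Tr\cM_x(\one)$, so that $\sum_xw_x\le2^{p'n+a}$.

Fix a pure input state $\phi$ with reference $R$, and write $\phi=(\one\otimes T)\sum_i\ket{ii}$. Its marginal on $R$ is $\phi_R=TT^*$. Any completely positive map $\mathcal X$, with Choi matrix $J$, satisfies
\begin{equation}\label{eq:choi}
\mathcal X(\ketbra\phi\phi)=(\one\otimes T)J(\one\otimes T^*)\le\big(\Tr\mathcal X(\one)\big)\,\one\otimes\phi_R.
\end{equation}
We replace the output channels $\mathcal G_K$ by $\cD$ one slot at a time. Call the current slot $B$, and let $\mathsf S$ consist of the other output slots together with $E'$, $X$ and $R$. Let $\sigma_k$ be the state obtained, for $K=k$, when everything has acted except the channel on the current slot. Unital channels before $\cM_x$, and channels or partial traces after it, do not change $\Tr\cM_x(\one)$. So \eqref{eq:choi} gives \eqref{eq:leak} with
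\[ \omega=\one_{B^{\otimes(q'-1)}\otimes E'}\otimes\sum_xw_x\ketbra xx\otimes\phi_R,\qquad\Tr\omega\le2^{(t-1)n+a+b}\le2^h. \]
Each replacement therefore costs at most $\zeta$. We are left with $\cD^{\otimes q'}\circ\cM\circ\E_K\mathcal G_K^{\otimes p'}$.

Now repeat the argument with the identity channel on $B^{\otimes p'}$ in place of $\cM$, with nothing acting before it and $\mathcal G_K^{\otimes p'}$ acting after it. This time $\Tr\omega\le2^{(2p-1)n}\le2^h$. We get
\[ \big\|\E_K\mathcal G_K^{\otimes p'}-\cD^{\otimes p'}\big\|_\diamond\le p'\zeta. \]
This shows that $u$ is a $(p,0)$-pad for all attacks. The total error for $\cM$ is at most $t\zeta=\eta$, so $u$ is also a $(p,q)$-pad for $(a,b)$-bounded attacks.

In both cases, Proposition \ref{prop:reduction} gives (i). Applied to the attack of type $(p,0)$ that stores its whole input in $E'$, it shows that the same $U$ is an approximate $p$-design. Finally, let $p\ge1$. In $\E\Ad_W$, the phases $f$ dephase $A$, the Pauli operators depolarize $B$, and $\theta$ makes the control value uniform. Hence $\E\Ad_W=\cD$, and so $\E\Ad_U=\cD$.
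\end{proof}

\subsection{Optimality}

The following bound does not assume \eqref{eq:range}, and it allows non-uniform keys.

\begin{theorem}\label{th:lower}
Let $t=p+q\ge1$, and let $U$ take at most $\mathsf N$ values. Suppose that $\|\Theta_U(\cN)-\Theta(\cN)\|_\diamond\le1$ for all trace-preserving $(a,b)$-bounded attacks of type $(p,q)$. Then
\[ \mathsf N\ge\tfrac1{12}\min\big\{d^t2^{a+b},\ d^{2t}/t!\big\}. \]
If $p=q$ and $a=b$, it is enough to assume the hypothesis for unitary attacks, which keep no classical record.
\end{theorem}

\begin{proof}
Let $D_1=d^p2^a$, $D_2=d^q2^b$ and $D=D_1D_2$. Let $T_V$ be the unitary $M\mapsto M^V$ on the Hilbert--Schmidt space of $D_2\times D_1$ matrices. For a unit vector $v$ in this space, and $G$ Haar distributed, put
\[ \rho_v=\E\,T_U\ketbra vvT_U^*,\qquad\hat\rho_v=\E\,T_G\ketbra vvT_G^*. \]
The state $\rho_v$ has rank at most $\mathsf N$. Testing with its support projector gives
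\begin{equation}\label{eq:rank}
\tfrac12\|\rho_v-\hat\rho_v\|_1\ge1-\sqrt{\mathsf N\Tr\hat\rho_v^{\,2}},\qquad\text{where }\Tr\hat\rho_v^{\,2}=\E_G|\bra vT_G\ket v|^2.
\end{equation}
We claim that in either setting there is a random $v$ with
\begin{equation}\label{eq:v}
\E_v\|\rho_v-\hat\rho_v\|_1\le1,\qquad\E_v|\bra vT_G\ket v|^2\le|\Tr G/d|^{2t}+2/D\quad\text{for all }G.
\end{equation}
By Schur--Weyl duality, $\E|\Tr G|^{2t}\le t!$. So \eqref{eq:rank}, \eqref{eq:v} and Jensen's inequality give $\mathsf N(t!/d^{2t}+2/D)\ge1/4$, which proves the theorem.

In general, let $v$ be uniform on the set $\mathcal V$ of vectors of Theorem \ref{th:mub} in dimension $D$. The matrices $D_1\ketbra vv/|\mathcal V|$ sum to $\one/D_2$. They are therefore the Choi matrices of the branches of a trace-preserving attack that records $v$. Running this attack on a maximally entangled input gives the first part of \eqref{eq:v}. The second part follows from
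\[ \E_v|\bra vT_G\ket v|^2=\frac{|\Tr T_G|^2+D}{D(D+1)},\qquad\frac{|\Tr T_G|}{D}=|\Tr G/d|^t. \]

If $p=q$ and $a=b$, take instead $v=N/\sqrt{D_1}$, with $N$ a Haar unitary. The first part of \eqref{eq:v} holds for each $N$, by the hypothesis on $\Ad_N$. Write $G^{\otimes p}\otimes\one=\gamma\one+G_0$, with $\gamma=(\Tr G/d)^p$ and $G_0$ traceless. Then
\[ \bra vT_G\ket v=|\gamma|^2+\Tr(N^*G_0^*NG_0)/D_1. \]
By Schur orthogonality for the adjoint representation, the last term has mean zero and second moment $\|G_0\|_2^4/(D_1^2(D_1^2-1))\le2/D$. This gives the second part.
\end{proof}

\begin{remark}
An approximate $p$-design is an approximate $(p,0)$-twirl for all attacks. So any random unitary with properties (i) and (ii) of Theorem \ref{th:bounded} has key length at least $\ell^\star-\log t!-4$. For $p\le q$, property (i) alone forces this. For $p=q$, the last sentence of Theorem \ref{th:lower} shows that the term $tn$ in Theorem \ref{th:plain} is necessary too.
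\end{remark}

\subsection{A formulation in induced norms}

Take $p=q=1$. Following \cite{LM20}, let $\|\Theta_U-\Theta\|_{\diamond\diamond,k}$ be the supremum of $\|\Theta_U(\cM)-\Theta(\cM)\|_\diamond$ over all linear maps $\cM$ on $L(H\otimes\mathbf C^k)$ with $\|\cM\|_\diamond\le1$. For $k=1$ this is the diamond-to-diamond norm. (The convention of \cite{LM20} differs from ours by exchanging $U$ and $U^*$.)

\begin{corollary}
There is $c'>0$ such that the following holds for $2^{-c'n}\le\epsilon\le1/2$ and $k=2^m$. An explicit $U$ with $\|\Theta_U-\Theta\|_{\diamond\diamond,k}\le\epsilon$ exists with key length
\[ 2n+2\min\{m,n\}+O\big(\log n\log^2(n/\epsilon)\big), \]
and with key length $2n+O(\log(1/\epsilon))$ if $k=1$. Every $U$ with this property has key length at least $2n+2\min\{m,n\}-5$.
\end{corollary}

\begin{proof}
A map of diamond norm at most $1$ has the form $\Tr_F(N_1\cdot N_2^*)$ with $N_1,N_2$ contractions, by the representation theorem for completely bounded maps \cite[Theorem 8.4]{Pau02}. By \eqref{eq:polar}, it is a combination of four attacks with unimodular coefficients. Apply Theorems \ref{th:plain} and \ref{th:bounded} with error $\epsilon/4$ and $a=b=m$. The lower bound is the unitary case of Theorem \ref{th:lower}.
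\end{proof}

\section{Application: The key length of non-malleable encryption}

\subsection{Length-preserving schemes}

A length-preserving scheme consists of channels $\mathrm{Enc}_k,\mathrm{Dec}_k$ on $L(H)$, indexed by a uniform key $k$, such that $\mathrm{Dec}_k\circ\mathrm{Enc}_k=\id$. Such channels are necessarily unitary. A scheme is thus a random unitary $U$, and an attack $\cN$ of type $(1,1)$ has the effect $\Theta_U(\cN)$ on the plaintext. The scheme is \emph{perfectly secret} if $\E\Ad_U=\cD$, a property that protects against any side information.

The next definition is the simulation-based notion of \cite{ABW09,AM17,LM20}, stated for a class of attacks. We write $\langle\sigma\rangle$ for the channel with constant output $\sigma$.

\begin{definition}[Non-malleability]
A scheme is \emph{$\epsilon$-non-malleable} against a class if there is a state $\sigma$ on $H$ with the following property. For each trace-preserving attack $\cN$ of type $(1,1)$ in the class, there are completely positive maps $\Lambda_=,\Lambda_{\ne}:L(E)\to L(E'\otimes X)$, with trace-preserving sum, such that
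\[ \big\|\Theta_U(\cN)-\id\otimes\Lambda_=-\langle\sigma\rangle\otimes\Lambda_{\ne}\big\|_\diamond\le\epsilon. \]
\end{definition}

Note that $a$ and $b$ limit only the quantum systems that the adversary holds before and after the attack. Her workspace and running time are unrestricted.

\subsection{The price of side information}

\begin{theorem}\label{th:nm}
There is $c'>0$ such that the following holds for $2^{-c'n}\le\epsilon\le1/4$ and length-preserving schemes on $n$ qubits.
\begin{enumerate}
\item[(i)] There is an explicit scheme with key length $2n+O(\log(1/\epsilon))$ that is $\epsilon$-non-malleable against plain attacks. It satisfies $\|\E U\rho U^*-\tau\|_1\le\epsilon$ for every state $\rho$ on $H$.
\item[(ii)] For all $a,b$, there is an explicit, perfectly secret scheme with key length
\[ 2n+\min\{a+b,2n\}+O\big(\log n\log^2(n/\epsilon)\big) \]
that is $\epsilon$-non-malleable against $(a,b)$-bounded attacks.
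\item[(iii)] Every scheme that is $\epsilon$-non-malleable against $(a,b)$-bounded attacks has key length at least $2n+\min\{a+b,2n\}-5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write a trace-preserving attack as $\cO(N\cdot N^*)$, and expand $N=\sum_PP\otimes N_P$ over the Pauli operators on $H$. Let $\Lambda_==\cO(N_\one\cdot N_\one^*)$ and $\Lambda_{\ne}=\sum_{P\ne\one}\cO(N_P\cdot N_P^*)$. Their sum is trace preserving, and Schur's lemma gives
\[ \Theta(\cN)=\id\otimes\Lambda_=+\frac{d^2\cD-\id}{d^2-1}\otimes\Lambda_{\ne}. \]
This is within $2/(d^2-1)\le\epsilon/2$ of $\id\otimes\Lambda_=+\cD\otimes\Lambda_{\ne}$. So (i) and (ii) follow from Theorems \ref{th:plain} and \ref{th:bounded}, with $p=q=1$ and error $\epsilon/2$. For the secrecy claim in (i), use the plain attacks $\rho\mapsto\Tr(M\rho)$ of type $(1,0)$, where $0\le M\le\one$.

For (iii), consider first the attack $\cD$, for which $\Theta_U(\cD)=\cD$. Evaluating the definition on the input $\sigma$ gives $\|\tau-\sigma\|_1\le\epsilon$. Hence, for any trace-preserving $\cN$ in the class, $\Theta_U(\cN)$ is within $2\epsilon$ of a map $\mathcal I=\id\otimes\Lambda_=+\cD\otimes\Lambda_{\ne}$. The Haar twirl fixes $\mathcal I$, does not increase the diamond norm, and satisfies $\Theta\circ\Theta_U=\Theta$. So $\Theta(\cN)$ is also within $2\epsilon$ of $\mathcal I$. It follows that $\|\Theta_U(\cN)-\Theta(\cN)\|_\diamond\le4\epsilon\le1$, and Theorem \ref{th:lower} applies.
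\end{proof}

Theorem \ref{th:bounded} with $p=q$ is the corresponding statement for a batch of $p$ messages under one key. Against joint attacks with $a=b=0$, an explicit cipher behaves like a Haar-random one at a leading-order cost of $2n$ bits per message. By Theorem \ref{th:lower}, being an approximate $p$-design already costs that much.

\subsection{A note on what remains open}

All our results concern one parallel round of encryptions followed by one of decryptions. We do not know whether the same key lengths can be reached efficiently when the two are interleaved adaptively. For $p>q$, Theorem \ref{th:bounded} is shown to be tight only for properties (i) and (ii) together. We have not optimized the dependence on $t$ or $\epsilon$, and the power of $1/\epsilon$ in our channel twirl is larger than the power $2$ obtained by sampling. The one-to-infinity norm bounds of \cite{Aub09,LM20} are not derandomized here. Finally, the secrecy guarantee in Theorem \ref{th:nm}(i) does not cover side information. It would be interesting to obtain perfect secrecy and non-malleability against plain attacks from a single explicit scheme with $2n+O(\log(1/\epsilon))$ key bits.

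\end{document}
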